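# An all-or-nothing law for repeated label refinement in weak to strong generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Label refinement aligns a strong model by showing it a weak teacher's answers and letting it answer anew. Nobody has to judge an answer, so the method could be used on superhuman models. Refined labels are again labels: they can be fed back, pooled and mixed with weak ones, still unread. We ask what this can achieve when each example is used once.

For a Bayesian model with a rare target concept and a background concept, we prove a dichotomy, valid outside two boundary cases. Either a simple loop elicits the target with probability arbitrarily close to one, or no network of prompts, of any size or depth, beats the best single prompt by more than a constant factor. Three inequalities between cumulant generating functions decide which case holds.

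We then find a sharp threshold for the mixture of $K$ regressions used to justify refinement. If the strong model has small noise variance $\sigma^2$, the critical excess error of the teacher is about $\sigma^2\log(1/\sigma^2)$. Below it, one prompt of length independent of $K$ suffices. Above it, prompts of length of order $\log K$ are necessary for the worst prior, however many rounds are run.

## 1 Introduction

An overseer who cannot evaluate a model's answers can still decide where they are sent. Somerstep et al. (2024) use this in their approach to weak to strong generalization (Burns et al., 2023). They paste weakly labeled examples into the strong model's prompt, let it infer the intended latent concept, and train on its answers. No label is scored, filtered or edited. We call such a procedure *blind*.

Their procedure turns a labeled data set into a labeled data set, so it can be composed with itself. One could refine the refined labels, pool many sessions into one prompt as a vote, or bring the teacher back in every round. If one pass fails, can some such arrangement succeed? We contribute the following.

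1. For a target concept competing with a background concept, we give a necessary and sufficient condition for blind refinement to elicit an arbitrarily rare target. When it can, one loop is enough. When it cannot, we find the best success probability over all blind protocols up to a constant factor, and a single prompt attains it (Theorems 3.2 and 3.3).
2. We show that repetition can matter. There is a teacher with whom every single prompt fails, without whom every protocol fails, and with whom the loop succeeds (Proposition 3.4).
3. In the regression model, we locate exactly how weak the teacher may be before the required prompt length must grow with the number of concepts. Repetition does not move this threshold (Theorem 4.1).

### 1.1 Closely related work

Here we compare with the nearest results. Appendix B covers the wider literature and the origins of our tools.

Somerstep et al. (2024) prove that the error of one pass decays exponentially in the prompt length. Their displayed bound depends on the prior only through the weight of the target. Theorem 4.1 determines when a bound of this form can hold uniformly in $K$. Somerstep et al. (2025) show that one pass with a fixed number of examples has irreducible error. Our lower bounds cover any number of passes, and Theorem 3.2 also covers every prompt length. Liu et al. (2024) study repeated in-context relabeling empirically.

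Griffiths and Kalish (2007) show that a chain of posterior samplers, each taught by its predecessor, converges to the prior. Smith (2009) shows that this can fail when a learner has several teachers. We know of no earlier characterization of what arbitrary networks of such learners can elicit.

## 2 The refinement model

### 2.1 Set up

**Source model:** The strong model has concepts $k$ with prior weights $\alpha_k$. Concept $k$ generates examples $z=(x,y)$ with density $p_k$, and the question $x$ has the same law under all concepts. The target is concept $1$, with weight $\alpha=\alpha_1\le 1/2$. As in Somerstep et al. (2024), a prompt $z_1,\dots,z_N$ induces the posterior

$$\pi_k\propto\alpha_k\prod_{e=1}^N p_k(z_e).$$

**Weak teacher:** The teacher supplies independent examples from a law $q$, which need not be one of the $p_k$.

**Definition 2.1.** A *session* receives a prompt, draws one concept from the posterior, and labels any number of fresh questions with that concept. A *blind protocol* is a finite sequence of sessions. For each session, the protocol fixes in advance how many of its prompt examples come from the teacher and how many from each earlier session. Each example is generated afresh and used once. The protocol *succeeds* if its last session draws the target.

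The protocol may be designed with full knowledge of the model and of $q$. A label produced by Algorithm 1 of Somerstep et al. (2024) has the law of a label from one session prompted by the teacher. Their infer-and-respond method, which infers one concept from each of several disjoint batches, is the model for a layer of sessions.

**Target and background:** Until Section 4 there are two concepts, the target $p_1$ and a background $p_0$, as in Wolf et al. (2023). Put $\ell=\log(p_1/p_0)$ and

$$\psi_0(s)=\log\mathbb E_{p_0}e^{s\ell},\qquad \psi_1(s)=\log\mathbb E_{p_1}e^{s\ell}=\psi_0(1+s),\qquad \psi_q(s)=\log\mathbb E_q e^{s\ell}.$$

These functions are convex. Their slopes at zero are $-J$, $I$ and $\mu$, where

$$I=\mathrm{KL}(p_1\|p_0),\qquad J=\mathrm{KL}(p_0\|p_1),\qquad \mu=\mathbb E_q\ell .$$

**Assumption 2.2.** The function $\ell$ is bounded and has positive variance under $p_0$, $p_1$ and $q$. Also $\mu\ne0$ and $I\ne J$.

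Let $V(\alpha)$ be the supremum of the success probability over all blind protocols. Let $V_1(\alpha)$ be the supremum over protocols with one session. Constants $c,C>0$ depend only on the three laws of $\ell$ and may change from line to line.

If $\mu>0$, one long prompt succeeds by the law of large numbers. The question concerns $\mu<0$, when the teacher's labels point away from the target on average.

**Example 2.3 (A teacher who usually abstains).** Each answer is right, an abstention, or wrong, with the following probabilities.

| | right | abstain | wrong |
|---|---|---|---|
| background $p_0$ | 0.001 | 0.5 | 0.499 |
| target $p_1$ | 0.5099 | 0.49 | 0.0001 |
| teacher $q$ | 0.003 | 0.997 | 0 |

Each abstention is slight evidence for the background, and $\mu\approx-0.0014$. A long prompt from this teacher selects the background.

## 3 Difficulty and feasibility of repeated refinement

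**Definition 3.1.** The triple $(p_0,p_1,q)$ is *stable* if for every $s\in[0,1]$ there is a $u\in[0,1]$ such that

$$\text{(S1)}\ \ \psi_0(u)\le\psi_1(-s),\qquad \text{(S2)}\ \ \psi_1(u)\le\psi_0(-s),\qquad \text{(S3)}\ \ \psi_q(u)\le\psi_q(-s).$$

To read this condition, take a prompt with $w_1$ examples from a session A, $w_2$ from a session B, and $w_3$ from the teacher. If only B holds the target, the new session acquires it with probability roughly

$$\exp\min_u\,[w_1\psi_0(u)+w_2\psi_1(u)+w_3\psi_q(u)].$$

If only A holds the target, the new session loses it with probability roughly

$$\exp\min_s\,[w_1\psi_1(-s)+w_2\psi_0(-s)+w_3\psi_q(-s)].$$

Stability says that no choice of weights makes acquisition exponentially more likely than loss. This test on prompts drawn from two sessions turns out to govern all protocols.

### 3.1 Limitations of blind protocols

When $\mu<0$, define

$$\theta=\max\{u\in[0,1]:\psi_q(u)\le0\}>0,\qquad v(\alpha)=\begin{cases}\alpha^\theta/\sqrt{\log(1/\alpha)}&\text{if }\theta<1,\\ \alpha&\text{if }\theta=1.\end{cases}$$

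**Theorem 3.2.** *Suppose Assumption 2.2 holds and the triple is stable. Then $\mu<0$, $I<J$, and for all $\alpha\in(0,1/2]$,*

$$c\,v(\alpha)\le V_1(\alpha)\le V(\alpha)\le C\,v(\alpha).$$

The upper bound does not depend on the number of sessions or the length of the prompts. A protocol can easily create many sessions that hold the target, simply by opening far more than $1/\alpha$ unprompted ones. It cannot make them determine the output.

The proof runs $r\asymp1/v(\alpha)$ copies of the protocol on one probability space, in such a way that no session ever holds the target in two copies. Each copy then succeeds with probability at most $1/r$. Since the depth is unbounded, this coupling must be exact, and we need tail estimates that are sharp up to constant factors.

### 3.2 Feasibility through a single loop

> **Algorithm 1: Refinement loop**
>
> **Require:** integers $w_1,w_2,w_3$, a scale $L$, a number of rounds $T$.
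>
> 1. Open a session $A_0$ with an empty prompt.
> 2. For $\tau=1,\dots,T$:
>    - Open a session $B_\tau$ with an empty prompt.
>    - Open $A_\tau$ with $Lw_1$ examples from $A_{\tau-1}$, $Lw_2$ from $B_\tau$, and $Lw_3$ from the teacher.
> 3. Return labels from $A_T$.

**Theorem 3.3.** *Suppose Assumption 2.2 holds and the triple is not stable. Then $V(\alpha)=1$ for every $\alpha$. More precisely, there are $w_1,w_2,w_3$ such that, for all $\alpha,\eta\in(0,1/2]$, Algorithm 1 succeeds with probability at least $1-\eta$ for some $L\le C\log\frac1{\alpha\eta}$ and $T\le(\alpha\eta)^{-C}$. If $I>J$, the triple is not stable and one can take $w_3=0$.*

The last statement applies to unwanted concepts too. Suppose a persona produces some phrase in 30% of its answers and the background does so in 1%. Then $I\approx0.78$ and $J\approx0.31$. A loop that only circulates the model's own outputs can therefore bring out this persona, however small its prior weight.

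In other cases the teacher and the repetition are both needed.

**Proposition 3.4.** *In Example 2.3, $V(\alpha)=1$ for every $\alpha$. However, $V_1(\alpha)\to0$ as $\alpha\to0$, and every blind protocol that does not use the teacher succeeds with probability at most $C\alpha$.*

Here an unusually large number of right answers helps a session acquire the target. The abstentions are much less effective at dislodging it.

## 4 Weak to strong generalization with many concepts

We now take the regression model of Somerstep et al. (2024), with Gaussian questions $x\sim N(0,I_d)$. Remark A.4 carries the lower bound over to their uniform design.

The vectors $\beta_1,\dots,\beta_K$ are orthonormal. Concept $k$ answers $y\sim N(\beta_k^\top x,\sigma^2)$, and the teacher answers $y\sim N(\beta_w^\top x,\sigma^2+\sigma'^2)$. As in their work, $\beta_w\perp\beta_k$ for $k\ge2$. We assume $\gamma=\beta_w^\top\beta_1\in(0,1]$. This covers both their biased teacher and their noisy teacher. Define the teacher's excess error and its critical value by

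$$\mathcal E=\|\beta_w-\beta_1\|^2+\sigma'^2,\qquad \mathcal E_*=\sigma^2(1+\sigma^2)\log(1+\sigma^{-2})-2\sigma^2(1-\gamma).$$

On short prompts, many light concepts together act like one background $p_0$, whose label is $N(0,1+\sigma^2)$ independently of $x$. Let $v$ be the function of Section 3.1 for this background. Constants below depend only on $(\sigma,\gamma,\mathcal E)$.

**Theorem 4.1.**

*(a) If $\mathcal E<\mathcal E_*$, then for every $K$ and every prior, one session with $m$ weak examples fails with probability at most $e^{-cm}/\alpha$.*

*(b) Let $\mathcal E>\mathcal E_*$, $\alpha\le c$ and $K\ge\alpha^{-C}$, and give the other $K-1$ concepts equal weights. Then every blind protocol whose prompts have at most $c\log K$ examples succeeds with probability at most $Cv(\alpha)$, whatever its number of sessions. One session with $O(\log(1/\alpha))$ examples succeeds with probability at least $c\,v(\alpha)$.*

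*(c) In either case, one session with $m$ weak examples fails with probability at most $Ke^{-cm}/\alpha$.*

Part (c) is essentially the guarantee of Somerstep et al. (2024), with the dependence on $K$ made explicit. It shows that the order $\log K$ in (b) is optimal.

For small $\sigma$ we have $\mathcal E_*\sim\sigma^2\log(1/\sigma^2)$. So a guarantee free of $K$ exists only if the teacher's squared error exceeds the student's by at most a logarithmic factor. An accurate model does not attribute large residuals to noise, and prefers to explain them by one of its many other concepts. At $\sigma=0.1$, an unbiased teacher with $\sigma'=0.22$ is already past the threshold. So is a unit vector $\beta_w$ with overlap $\gamma=0.97$ and $\sigma'=0$.

This translates directly into excess risk. Let $\hat\beta$ be the least squares fit to more than $d+1$ refined labels. It is conditionally unbiased for their regression vector, so $\mathbb E\,\beta_1^\top\hat\beta$ equals the success probability. In case (b), therefore,

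$$\mathbb E\|\hat\beta-\beta_1\|^2\ge(1-Cv(\alpha))^2,$$

which is close to one. Least squares on the weak labels has limiting risk at most $\mathcal E$. Past the threshold, refinement with short prompts can thus be far worse than training on the weak labels.

## 5 Summary and discussion

For two concepts, blind repetition either solves the elicitation problem or gains only a constant factor, and Definition 3.1 tells the cases apart. In the regression model, it cannot rescue a teacher who is past the threshold unless the prompts grow with $K$.

The lower bounds concern blindness, since an overseer who reads the labels has an easy task in the regression model. With probability $1-\eta$, one of $O(\alpha^{-1}\log(1/\eta))$ unprompted sessions holds the target. The target is the only concept whose answers correlate with the teacher's.

Our results have three limitations.

- **Each example is fresh and used once.** We do not cover sliding windows, one prompt shared by several intermediate sessions, or repeated questions. This restriction can matter. Asking an unbiased teacher each question $R$ times divides both $\sigma^2$ and $\sigma'^2$ by $R$, which puts the teacher below the threshold for large $R$.
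- **The general criterion is for two concepts.** We treat many concepts only in the regression model. We leave open the boundary cases $\mu=0$, $I=J$ and $\mathcal E=\mathcal E_*$.
- **The strong model is exactly Bayesian.** We report no experiments.

## A Proofs

Write $a=\log\frac{1-\alpha}{\alpha}\ge0$, $\operatorname{sig}(w)=1/(1+e^{-w})$ and $\kappa(u)=\min(u,1-u)$.

Consider a prompt with $i$ target, $j$ background and $t$ teacher examples, and let $S$ be the sum of $\ell$ over it. In the two-concept model, the session draws the target with probability

$$g(i,j,t)=\mathbb E\operatorname{sig}(S-a).$$

Since $p_1=e^\ell p_0$, the variable $\ell$ is stochastically larger under $p_1$ than under $p_0$. Hence $g(i,n-i,t)$ is nondecreasing in $i$.

### A.1 Two lemmas

**Lemma A.1.** *Fix finitely many nondegenerate laws whose moment generating functions are finite on a neighborhood of $[0,1]$. Let $W$ be a constant plus a sum of $N\ge1$ independent variables, each having one of these laws. Put $\Lambda(u)=\log\mathbb Ee^{uW}$. For every $u\in[0,1]$,*

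$$\mathbb E\operatorname{sig}(W)\le e^{\Lambda(u)}\min\Big\{1,\frac{C}{1+\sqrt N\kappa(u)}\Big\}.$$

*If $u$ minimizes $\Lambda$ on $[0,1]$, then also*

$$\mathbb E\operatorname{sig}(W)\ge\frac{c\,e^{\Lambda(u)}}{1+\sqrt N\kappa(u)}.$$

*The constants depend only on the fixed laws.*

*Proof.* Tilting by $e^{uW}$ gives $\mathbb E\operatorname{sig}(W)=e^{\Lambda(u)}\tilde{\mathbb E}f(W)$, where

$$f(w)=\frac1{e^{uw}+e^{-(1-u)w}}\le1 .$$

The tilted summands are independent. Uniformly in $u\in[0,1]$, their variances are bounded above and below and their third absolute moments are bounded.

The Berry–Esseen theorem bounds the distance between the distribution function of an independent sum and that of the matching normal by an absolute constant times $\sum\mathbb E|X_e-\mathbb EX_e|^3/(\sum\operatorname{Var}X_e)^{3/2}$. So the tilted probability of any interval is within $B/\sqrt N$ of its probability under a normal law with mean $\tilde{\mathbb E}W$ and variance of order $N$, for a constant $B$.

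Write $\kappa=\kappa(u)$. The superlevel sets of $f$ are intervals because $1/f$ is convex, and $\int f\le2/\kappa$. Integrating over levels gives $\tilde{\mathbb E}f(W)\le C/(\kappa\sqrt N)+B/\sqrt N$. Together with $f\le1$, this proves the upper bound.

Now let $u$ be the minimizer, and put $W_0=W-\tilde{\mathbb E}W=W-\Lambda'(u)$. If $0<u<1$, then $W=W_0$. If $u=0$, then $W\ge W_0$ and $f$ is increasing. If $u=1$, then $W\le W_0$ and $f$ is decreasing. In all cases $f(W)\ge f(W_0)$.

On one of the two half-lines, $f(w)\ge\frac12e^{-\kappa|w|}$. For $A\ge1$, take the interval in that half-line with endpoint $0$ and length $A\sqrt N/(1+\sqrt N\kappa)$. On it, $f\ge e^{-A}/2$. Its probability under the centered normal law is at least

$$c_0\min\{1,A/(1+\sqrt N\kappa)\},$$

with $c_0$ independent of $A$. Choose $A\ge4B/c_0$. If $N\ge(2B/c_0)^2$, this quantity is at least $2B/\sqrt N$, because $1+\sqrt N\kappa\le2\sqrt N$. So $W_0$ falls in the interval with at least half this probability, which gives the lower bound.

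For smaller $N$, Jensen's inequality gives $\tilde{\mathbb E}f(W_0)\ge\frac12\exp(-\tilde{\mathbb E}|W_0|)\ge c$. ∎

The next lemma holds for any number of concepts.

**Lemma A.2.** *Fix a blind protocol and an integer $r\ge1$. Suppose each session has a function $h$ with the following two properties, where $n$ is the number of examples it receives from earlier sessions.*

1. *Given all earlier concepts, if $i$ of these $n$ examples come from sessions holding the target, then the session draws the target with probability at most $h(i)$.*
2. *$\sum_{b=1}^rh(n_b)\le1$ for all integers $n_b\ge0$ with $\sum_bn_b\le n$.*

*Then the protocol succeeds with probability at most $1/r$.*

*Proof.* We construct $r$ copies of the sequence of concepts, one session at a time, so that each session holds the target in at most one copy.

Suppose this has been done for the earlier sessions. Let $n_b$ count the examples of the next session whose supplier holds the target in copy $b$. Each example is counted for at most one $b$, so $\sum_bn_b\le n$. The $r$ conditional probabilities of drawing the target therefore sum to at most one, and we can realize them as disjoint events. In a copy whose event does not occur, we draw from the correct conditional law on the other concepts.

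Each copy has the law of the protocol, and the $r$ success events are disjoint. ∎

### A.2 Lower bound results

The regression model has unbounded $\ell$, so we prove the main estimate under a hypothesis that allows this. For a truncation level $M$, put $\bar\ell=\max(\ell,-M)$. Let $\bar\psi_0,\bar\psi_q$ be its cumulant generating functions under $p_0,q$.

> **(H)** The variable $\ell$ is nondegenerate under all three laws, and $\psi_0,\psi_1,\psi_q$ are finite near $[0,1]$. We have $\mu<0$ and $I<J$. For some finite $M$, Definition 3.1 holds with $\bar\psi_0(-s)$ and $\bar\psi_q(-s)$ on the right sides of (S2) and (S3).

Increasing $M$ increases those right sides. So we may also assume that $\bar\ell$ is nondegenerate and has negative mean under $p_0$ and $q$. In the next proof, (S2) and (S3) denote the truncated versions.

**Proposition A.3.** *Assume (H). There is $c>0$ such that the following holds for $\alpha\le c$ and $r\le c/v(\alpha)$. For all $n,t\ge0$ and all $n_1\ge\dots\ge n_r\ge0$ with $\sum_bn_b\le n$,*

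$$\sum_{b=2}^r g(n_b,n-n_b,t)\le\tfrac12\big(1-g(n_1,n-n_1,t)\big).\tag{1}$$

*Proof.* Put $N=n+t$. If $N=0$, every $g$ equals $\alpha$, and (1) follows from $\alpha\le Cv(\alpha)$. Assume $N\ge1$.

**Step 1: a comparison.** For $i+j=n$, let $s$ be the minimizer on $[0,1]$ of

$$\Lambda(s)=as+i\psi_1(-s)+j\bar\psi_0(-s)+t\bar\psi_q(-s).$$

Replacing $\ell$ by $\bar\ell$ in the background and teacher examples can only decrease $1-g=\mathbb E\operatorname{sig}(a-S)$. So Lemma A.1 gives

$$1-g(i,j,t)\ge\frac{c\,e^{\Lambda(s)}}{1+\sqrt N\kappa(s)}.\tag{2}$$

Let $0\le i'\le j$. Let $u$ satisfy (S1) and (S3) for this $s$, and also (S2) if $i'>0$. Of the $n-i'$ terms $\psi_0(u)$ below, bound $i$ by (S1) and the other $j-i'$ by zero. This gives

$$-au+i'\psi_1(u)+(n-i')\psi_0(u)+t\psi_q(u)\le\Lambda(s)-a(s+u)-(j-i')\bar\psi_0(-s).$$

Lemma A.1 and (2) now yield

$$\frac{g(i',n-i',t)}{1-g(i,j,t)}\le C\,\frac{1+\sqrt N\kappa(s)}{1+\sqrt N\kappa(u)}\;e^{-a(s+u)-(j-i')\bar\psi_0(-s)}.\tag{3}$$

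The fraction on the right is bounded. Indeed, $-\psi_0$ is concave and Lipschitz on $[0,1]$, positive inside and zero at both ends, so $-\psi_0\asymp\kappa$. Since (S1) reads $-\psi_0(u)\ge-\psi_0(1-s)$, it implies $\kappa(u)\ge c\kappa(s)$.

**Step 2: terms with $n_b=0$.** We claim that

$$g(0,n,t)\le Cv(\alpha)\big(1-g(n,0,t)\big).\tag{4}$$

Use Step 1 with $(i,j,i')=(n,0,0)$. Take the $u$ given by (H), and raise it to $\min(\theta,1-s)$ if it is smaller than that. Condition (S1) survives by convexity, since it holds at the old $u$ and at $1-s$. Condition (S3) survives because $\psi_q\le0$ on $[0,\theta]$, while $\bar\psi_q(-s)\ge0$ by Jensen's inequality.

Now $s+u\ge\theta$, so (3) proves (4) when $\theta=1$. For $\theta<1$, put $\theta'=(1+\theta)/2$ and consider three cases.

- If $s+u\ge\theta'$, then (3) is at most $Ce^{-\theta'a}\le Cv(\alpha)$.
- If $N\le c_1a$, for a small enough constant $c_1$, then Lemma A.1 with tilt $1$ gives $g(0,n,t)\le g(n,0,t)\le e^{-a+CN}\le e^{-\theta'a}$. This implies (4).
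- Otherwise $N>c_1a$ and $s+u<\theta'$. Then $u<1-s$, which forces $\theta\le u<\theta'$ and hence $\kappa(u)\ge c$. So (3) is at most $C(N^{-1/2}+s)e^{-as}e^{-\theta a}\le Ce^{-\theta a}/\sqrt a\le Cv(\alpha)$.

By (4) and the monotonicity of $g$, the terms with $n_b=0$ contribute at most $Crv(\alpha)\,(1-g(n_1,n-n_1,t))$ to the left side of (1).

**Step 3: terms with $b\ge2$ and $n_b\ge1$.** Take $(i,j)=(n_1,n-n_1)$, with $\Lambda$ and $s$ as in Step 1. These $n_b$ are at most $n/2$ and sum to at most $j$, so there are at most $j$ of them. Let $\Sigma$ be the sum of their terms in (1), divided by $1-g(i,j,t)$.

Since $I<J$ and $\mu<0$, we can fix $u_0\in(0,1)$ and $c_2>0$ with

$$\psi_0(u_0)+\psi_1(u_0)\le-2c_2,\qquad\psi_q(u_0)\le-c_2 .$$

Also $\Lambda''\le C_2N$ on $[0,1]$ for a constant $C_2$. Fix $s_0\in(0,1)$ with $C_2s_0^2\le c_2$.

Suppose first that $s<s_0$. Then $s\Lambda'(s)=0$. Taylor expansion of $\Lambda(0)=0$ about $s$ gives $\Lambda(s)\ge-c_2N/2$. Because $n_b\le n/2$ and $\psi_0(u_0)\le\psi_1(u_0)$, Lemma A.1 bounds each term by $e^{-au_0-c_2N}$. With (2),

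$$\Sigma\le CN(1+\sqrt N)e^{-c_2N/2}e^{-au_0}\le Ce^{-au_0}.$$

Suppose next that $s\ge s_0$. Then $\bar\psi_0(-s)\ge\delta:=s_0|\mathbb E_{p_0}\bar\ell|>0$. Apply (3) with $i'=n_b$ and the $u$ given by (H). At most one of these $n_b$ exceeds $j/2$, so

$$\Sigma\le Ce^{-as_0}(1+je^{-\delta j/2})\le Ce^{-as_0}.$$

Combining Steps 2 and 3, the left side of (1) is at most

$$C\big(rv(\alpha)+e^{-a\min(u_0,s_0)}\big)\big(1-g(n_1,n-n_1,t)\big).$$

The factor in front is at most $1/2$ once the constant $c$ in the statement is small enough. ∎

**Proof of Theorem 3.2.** If $\mu>0$, then $\psi_q(u)\ge0>\psi_q(-s)$ for all $u\in[0,1]$ and small $s>0$. This contradicts (S3), so $\mu<0$. By convexity, (S1) and (S2) imply

$$-Ju\le-Is+O(s^2),\qquad Iu\le Js+O(s^2).\tag{5}$$

Letting $s\to0$ gives $I/J\le J/I$, so $I<J$. Since $\ell$ is bounded, (H) holds with $\bar\ell=\ell$.

Because $\alpha\le V_1\le V\le1$, it suffices to treat small $\alpha$. Inequality (1) verifies Lemma A.2 with $h(i)=g(i,n-i,t)$ and $r=\lfloor c/v(\alpha)\rfloor$. Hence $V\le Cv$.

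For the lower bound, the empty prompt suffices when $\theta=1$. If $\theta<1$, then $\psi_q(\theta)=0$ and $\psi_q'(\theta)>0$. Take $t=\lceil a/\psi_q'(\theta)\rceil$. For $u\in[0,1]$, convexity gives

$$t\psi_q(u)-au\ge-a\theta+(t\psi_q'(\theta)-a)(u-\theta)\ge-a\theta-\psi_q'(\theta).$$

Lemma A.1 then gives $g(0,0,t)\ge ce^{-\theta a}/\sqrt a\ge c\,v(\alpha)$. This lower bound uses only (H). ∎

### A.3 Feasibility results

**Proof of Theorem 3.3.** Fix an $s$ for which no $u$ satisfies (S1)–(S3). Let $F_1(u),F_2(u),F_3(u)$ be the left sides minus the right sides. These functions are convex and continuous, and $\min_{u\in[0,1]}\max_iF_i(u)>0$.

By the minimax theorem, some convex combination of them is positive on all of $[0,1]$. Perturbing and rescaling its weights gives positive integers $w_i$ with $\sum_iw_iF_i\ge1$ on $[0,1]$. If $I>J$, then (5) shows that (S1) and (S2) are already incompatible for small $s$. In that case we use only $F_1,F_2$ and set $w_3=0$.

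Put $\Gamma=w_1\psi_1(-s)+w_2\psi_0(-s)+w_3\psi_q(-s)$. Lemma A.1 gives

$$\varepsilon:=g(Lw_2,Lw_1,Lw_3)\ge cL^{-1/2}e^{-a+L\Gamma+L},\qquad \delta:=1-g(Lw_1,Lw_2,Lw_3)\le e^{a+L\Gamma}.$$

The session $B_\tau$ holds the target with probability $\alpha$, independently of the past. So if $A_{\tau-1}$ lacks the target, $A_\tau$ draws it with probability at least $\alpha\varepsilon$. If $A_{\tau-1}$ holds the target, then by monotonicity $A_\tau$ loses it with probability at most $\delta$.

The failure probabilities therefore satisfy $\phi_\tau\le(1-\alpha\varepsilon)\phi_{\tau-1}+\delta$, and

$$\phi_T\le e^{-\alpha\varepsilon T}+\frac{\delta}{\alpha\varepsilon}\le e^{-\alpha\varepsilon T}+C\alpha^{-3}\sqrt L\,e^{-L}.$$

Choose $L\le C\log\frac1{\alpha\eta}$ to make the last term at most $\eta/2$. Then $\varepsilon\ge(\alpha\eta)^C$, and $T=\lceil\log(2/\eta)/(\alpha\varepsilon)\rceil$ completes the proof. ∎

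**Proof of Proposition 3.4.** On the three kinds of answers, $\ell\approx(6.2342,\,-0.0202,\,-8.5152)$. We have $I\approx3.17$, $J\approx4.25$ and $\mu\approx-0.0014$, so Assumption 2.2 holds. Lemma A.1 with tilt $\theta$ gives $V_1\le e^{-\theta a}\to0$.

To see that the triple is not stable, take $s=1/2$. To four decimals,

$$e^{\psi_0(1/3)}=0.5338>0.5246=e^{\psi_0(1/2)},\qquad e^{\psi_q(1/3)}=1.0143>1.0073=e^{\psi_q(-1/2)}.$$

By convexity, (S1) fails for $u\le1/3$ and (S3) fails for $u\ge1/3$. Theorem 3.3 gives $V=1$.

For protocols without the teacher, it suffices to show that $(p_0,p_1,p_0)$ is stable, since this triple has $\theta=1$. For it, (S3) always holds, because $\psi_0(u)\le0\le\psi_0(-s)$. Consider

$$F(x)=e^{\psi_0(1/2+x)}-e^{\psi_0(1/2-x)}=2\sum_{l\text{ odd}}d_l\frac{x^l}{l!},\qquad d_l=\sum_z\sqrt{p_0(z)p_1(z)}\,\ell(z)^l .$$

For odd $l$, the ratio $d_l/\ell(\text{right})^l$ is a constant minus two positive exponentials in $l$. This function of $l$ is concave, tends to $-\infty$, and is positive at $l=1$, where $d_1\approx0.07$. So it changes sign exactly once on $[1,\infty)$, at some real $l_0$.

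It follows that $F(x)/x^{l_0}$ is decreasing on $x>0$. Since $F(1/2)=0$, we obtain $\psi_0(s)\le\psi_0(1-s)$ for $s\in[0,1/2]$, and $\psi_1(s)\le\psi_0(-s)$ for $s\ge0$. As $\psi_1$ increases on $[0,1]$, the choice $u=\min(s,1-s)$ satisfies (S1) and (S2). ∎

### A.4 Regression proofs

Write $Z=\beta_1^\top x$, and let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. For the background of Section 4, $I=\frac12\log(1+\sigma^{-2})$ and

$$\ell=I-\frac{(y-Z)^2}{2\sigma^2}+\frac{y^2}{2(1+\sigma^2)}=I+\frac{Z^2}2-\frac{(y-(1+\sigma^2)Z)^2}{2\sigma^2(1+\sigma^2)}.\tag{6}$$

Under $q$ we have $\mathbb E(y-Z)^2=\sigma^2+\mathcal E$ and $\mathbb Ey^2=\sigma^2+\mathcal E+2\gamma-1$. Therefore

$$\mu=\frac{\mathcal E_*-\mathcal E}{2\sigma^2(1+\sigma^2)}.$$

For a prompt $(x_e,y_e)_{e\le N}$ with $S=\sum_e\ell(x_e,y_e)$, the posterior weight of the target among the $K$ concepts is

$$\pi_1=\frac{e^{S-a}}{e^{S-a}+R},\qquad R=\sum_{k\ge2}\frac{\alpha_k}{1-\alpha}W_k,\qquad W_k=\prod_e\frac{\varphi_\sigma(y_e-\beta_k^\top x_e)}{\varphi_{\sqrt{1+\sigma^2}}(y_e)}.\tag{7}$$

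Fix the concepts of the supplying sessions, and let $\mathcal F$ be generated by the pairs $(Z_e,y_e)$. Call $k\ge2$ *unused* if no supplier holds it. For unused $k$, the variables $\beta_k^\top x_e$ are independent standard normals, independent of $\mathcal F$. So, given $\mathcal F$, the unused $W_k$ are independent with mean one.

**Proof of Theorem 4.1(a) and (c).** In a prompt from the teacher, all $k\ge2$ are unused, so $\mathbb E[R\mid\mathcal F]=1$. For $s\in(0,1]$, Jensen's inequality gives

$$\mathbb E(1-\pi_1)\le\mathbb E(Re^{a-S})^s\le e^{as+m\psi_q(-s)}.$$

If $\mu>0$, then $\psi_q(-s)<0$ for small $s$, which proves (a).

For (c), use $1-\pi_1\le\alpha^{-1}\sum_{k\ge2}\prod_e(p_k(z_e)/p_1(z_e))^s$. Under $q$, the variable $\log(p_k/p_1)$ is a Gaussian quadratic form with mean $-\gamma/\sigma^2<0$, and its law does not depend on $k$. For small $s$, each factor thus has expectation at most $e^{-c}$. ∎

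**Proof of Theorem 4.1(b).** Here $\mu<0$.

**Step 1: stability.** Put $\rho=(1+\sigma^2)^{-1/2}$. Under $p_1$, the standard normals $Z$ and $\rho y$ have correlation $\rho$. Diagonalizing (6) gives $\ell=I+\frac\rho2(\xi_1^2-\xi_2^2)$ with independent standard normals $\xi_1,\xi_2$. Hence

$$\psi_1(x)=Ix-\tfrac12\log(1-\rho^2x^2)=\sum_{l\ge1}\frac{\rho^{2l}}{2l}\,(x+x^{2l}),$$

where $\psi_1$ and the series are both $+\infty$ for $|x|\ge1/\rho$. In particular $\psi_0$ and $\psi_1$ are finite near $[0,1]$, and $J-I=\sum_l\rho^{2l}(l-1)/l>0$.

For $s\in[0,1/2]$ we have $(1-s)^{2l}-s^{2l}\le1-2s$. Comparing the series term by term gives $\psi_0(s)=\psi_1(s-1)\le\psi_1(-s)$. So $u=\min(s,1-s)$ satisfies (S1) for every $s\in[0,1]$.

Likewise, $(1+s)^{2l}-s^{2l}\ge1+2ls$ gives

$$\psi_0(-s)\ge\psi_1(s)+(J-I)s.\tag{8}$$

Under $q$, write $y=\gamma Z+\nu\xi$, with $\nu>0$ and $\xi$ an independent standard normal. By the second form of (6), $\ell-I$ is an indefinite quadratic form in $(Z,\xi)$. It is strictly below $1/2$ on the unit circle, because $\gamma\ne1+\sigma^2$. Thus, in law,

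$$\ell=I+\lambda_+\xi_1^2-\lambda_-\xi_2^2,\qquad 0<\lambda_+<\tfrac12,\qquad\lambda_-=\lambda_++I+|\mu| .$$

So $\psi_q$ is finite near $[0,1]$. If $2\lambda_-s\ge1$, then $\psi_q(-s)=\infty$. Otherwise,

$$\psi_q(-s)-\psi_q(s)=-2Is+\operatorname{artanh}(2\lambda_-s)-\operatorname{artanh}(2\lambda_+s)\ge2|\mu|s .$$

Jensen's inequality also gives $\psi_q(-s)\ge|\mu|s$. For all $s\in[0,1]$, therefore,

$$\psi_q(-s)\ge\max(\psi_q(s),0)+|\mu|s.\tag{9}$$

**Step 2: truncation.** Consider the functions

$$\frac{\bar\psi_0(-s)-\psi_1(s)}{s}\qquad\text{and}\qquad\frac{\bar\psi_q(-s)-\max(\psi_q(s),0)}{s}.$$

They extend continuously to $[0,1]$ and increase with $M$. Their limits as $M\to\infty$ are positive at every $s>0$ by (8) and (9). At $s=0$ the limits are $J-I$ and $|\mu|$. By compactness, both functions are positive on $[0,1]$ for some finite $M$.

Since $u\le s$, we have $\psi_1(u)\le\psi_1(s)$ and $\psi_q(u)\le\max(\psi_q(s),0)$. This gives the truncated (S2) and (S3), so (H) holds.

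**Step 3: from two concepts to $K$.** Let all prompts have at most $m$ examples. Fix a session and condition on the earlier concepts. In an example from any concept $k\ge2$, the pair $(Z,y)$ has exactly its law under $p_0$. Thus $\mathbb E\operatorname{sig}(S-a)=g(i,n-i,t)$, where $i$ counts the examples supplied by sessions holding the target.

From (7), $\pi_1\le\operatorname{sig}(S-a)+(1-R)_+$. Each $W_k$ is at most

$$D=\exp\Big(NI+\sum_e\frac{y_e^2}{2(1+\sigma^2)}\Big),$$

so each unused $W_k$ has conditional variance at most $D$. All but at most $m$ of the concepts $k\ge2$ are unused, and they have equal weights. For any $\omega\in(0,1/2]$, it follows that

$$\mathbb E[(1-R)_+\mid\mathcal F]\le\frac m{K-1}+\min\Big\{1,\sqrt{\frac D{K-1}}\Big\}\le\frac m{K-1}+\Big(\frac D{K-1}\Big)^{\omega}.$$

The $y_e$ are independent centered normals with bounded variances. A small fixed $\omega$ therefore gives $\mathbb ED^\omega\le e^{Cm}$. So the session draws the target with probability at most

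$$h(i)=g(i,n-i,t)+\zeta,\qquad\zeta=e^{C(m+1)}K^{-\omega}.$$

Take $r=\lfloor c/v(\alpha)\rfloor\le C/\alpha$. By (1), $a\ge0$ and Jensen's inequality,

$$1-\sum_{b=1}^rg(n_b,n-n_b,t)\ge\tfrac12\big(1-g(n_1,n-n_1,t)\big)\ge\tfrac14e^{-\mathbb E|S|}\ge\tfrac14e^{-Cm}.\tag{10}$$

If $m\le c\log K$ and $K\ge\alpha^{-C}$ with suitable constants, then $r\zeta$ is at most half the right side of (10). Hence $\sum_bh(n_b)\le1$, and Lemma A.2 bounds the success probability by $1/r\le Cv(\alpha)$.

Finally, $\pi_1$ is convex in $R$. For a prompt of $t$ teacher examples, this gives $\mathbb E\pi_1\ge g(0,0,t)$. The choice of $t$ in the proof of Theorem 3.2 makes this at least $c\,v(\alpha)$. ∎

**Remark A.4 (Uniform design).** Let $x$ be uniform on $[-1,1]^d$. Take the $\beta_k$, and the direction of $\beta_w-\gamma\beta_1$, to be normalized indicators of disjoint blocks of coordinates. As the blocks grow, the corresponding projections of $\sqrt3\,x$ converge in total variation to independent standard normals, by the local limit theorem for bounded densities.

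For fixed $K$ and $m$, each session's conditional probability of drawing the target thus converges uniformly to its value in the Gaussian model with variances $3\sigma^2$ and $3\sigma'^2$. The unused half of (10) absorbs the difference. So, with these variances and large $d$, the upper bound in Theorem 4.1(b) also holds in the original design of Somerstep et al. (2024).

## B Related work

**In-context learning:** We use the Bayesian description of in-context learning due to Xie et al. (2021), in the form adopted by Somerstep et al. (2024). Wolf et al. (2023) show that a suitably chosen prompt can elicit a rare component of a mixture. A blind protocol chooses only the sources of its examples and has no control over their content.

**Misspecified posteriors:** It is known that Bayesian inference can fail when a mixture of poor hypotheses predicts better than the best single hypothesis (Grünwald and Langford, 2007; Grünwald and van Ommen, 2017). The failure of a single prompt in Theorem 4.1(b) is an instance of this mechanism. We add the threshold for this model and the proof that no blind network of posteriors gets past it.

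**Iterated learning:** Beyond the works in Section 1.1, Chazelle and Wang (2017) show that slowly lengthening the training sessions lets a chain of learners preserve an initial hypothesis. Our problem is to acquire a hypothesis that the teacher's data disfavor. Proposition 3.4, in which two failing strategies combine into a successful one, resembles Parrondo's paradox (Harmer and Abbott, 1999).

**Noisy circuits and couplings:** A two-concept protocol is a circuit of noisy monotone gates. Amplification by such circuits goes back to Moore and Shannon (1956), and Shutty et al. (2018) relate amplification to reliable computation. Polyanskiy and Wu (2014) use gate-by-gate couplings for lower bounds, with the aim of making two runs agree. Lemma A.2 keeps many runs disjoint, an idea we take from proofs of the biased Erdős–Ko–Rado theorem (see Dinur and Friedgut, 2006). Lemma A.1 is a uniform version of the tilting argument of Bahadur and Ranga Rao (1960).
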